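\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
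\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title[Global Solutions of the Attrition MFG]{Mean Field Games with Kantorovich Potential Coupling: Global Existence and a Uniqueness Horizon for the Attrition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan proved short-time existence for a second-order attacker--defender mean-field game on $\T^d$ whose coupling is a Kantorovich potential multiplied by a memory term. Their theorem requires positive H\"older densities. We prove that classical solutions exist on every finite time interval, for every initial probability measure and every weakly continuous flow of attacker measures. We need only a $C^1$ attrition rate for the attackers, a continuous one for the protected units, and a bounded continuous terminal coupling. We then study uniqueness when the first rate is $C^2$. It holds for short horizons if the terminal coupling satisfies a one-sided Lipschitz condition. For monotone terminal couplings and control weights in $(0,1)$, it holds up to an explicit horizon $T_*\in[0,\infty]$ that depends only on the two attrition rates. For $d\ge2$ this horizon is exact: for every $T>T_*$ there are a diffusion coefficient, a control weight and smooth positive data for which the system has two solutions. For Gaussian rates with range parameters $\sigma_A$ and $\sigma_H$, we show that $T_*=\infty$ if and only if $\sigma_A\ge\frac d2\cosh\frac{d}{8\sigma_H}$.
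\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

A second-order mean-field game (MFG) has two unknowns, a value function and a population density. They solve a Hamilton--Jacobi--Bellman (HJB) equation and a Fokker--Planck (FP) equation that run in opposite directions of time \cite{LL}. If the population is rewarded for staying close to another distribution in the Wasserstein distance $W_2$, then the cost seen by one player is a Kantorovich potential. Couplings of this kind occur in the urban model of Barilla, Carlier and Lasry \cite{BCL}, where weak solutions come from a convex variational problem, and in its version on networks \cite{CFM}. A related tracking problem for swarms is studied in \cite{EB}.

This paper concerns the attrition model of Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{AAHKB}; see also \cite{ABAHK}. A population of defenders protects high-value units (HVUs) from attackers whose motion is given. The Kantorovich potential is multiplied by a factor that depends on the whole past of the distance between defenders and attackers, so the coupling need not be monotone. The main theorem of \cite{AAHKB} gives a classical solution on a sufficiently short time interval. It assumes that the attacker density and the initial defender density are H\"older continuous and bounded away from zero, and it does not address uniqueness. To our knowledge, it is the strongest result available for this system.

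Our main result, Theorem~\ref{thm:existence}, removes both the restriction on the horizon and the assumptions on the densities. The initial distribution can be any probability measure, and the attackers can follow any weakly continuous flow of probability measures, such as the empirical measure of finitely many agents. The attrition rate of the attackers is assumed to be $C^1$, that of the HVUs continuous, and the terminal coupling bounded and continuous. Under the hypotheses of \cite{AAHKB}, the solution has the regularity obtained there, now on an arbitrary interval $[0,T]$.

We also determine when these solutions are unique, for a $C^2$ attrition rate of the attackers. If the terminal coupling satisfies a one-sided Lipschitz condition, uniqueness holds on a short interval that does not depend on the distributions (Theorem~\ref{thm:short}). For monotone terminal couplings, and with the control weight in its model range $(0,1)$, it holds up to an explicit horizon $T_*\in[0,\infty]$ that depends only on the attrition rates. In dimension $d\ge2$ no larger horizon has this property, even for smooth positive data (Theorem~\ref{thm:horizon}). For the Gaussian rates used in the simulations of \cite{AAHKB}, we find exactly when $T_*$ is zero, positive and finite, or infinite (Corollary~\ref{cor:gauss}).

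In \cite{AAHKB} a short horizon is chosen to keep the density in a prescribed class where Caffarelli's regularity theory applies. We do not use that theory. Instead, we write the optimal law of a defender's path as a Gibbs perturbation of Wiener measure, whose size is controlled by the oscillation of the potential alone. This description, and the Hopf--Cole factorization behind it, are well known for quadratic Hamiltonians \cite{Gueant,BCDN}.

Both uniqueness proofs start from the Lasry--Lions identity \cite{LL}, written in terms of relative entropy. Short-time uniqueness without monotonicity goes back to Lions; see Bardi and Fischer \cite{BF}, who also construct multiple solutions, and see \cite{CP} for mildly non-monotone couplings. The obstacle here is the dependence of the potential on a possibly very degenerate density. Stability with respect to the target measure is studied in \cite{DM,KLM,LM}, and Lipschitz estimates for non-degenerate source and target densities are proved in \cite{CDK}. We condition on the starting point of the path, which reduces matters to a variance inequality for the heat kernel. We prove that inequality by the Pr\'ekopa argument of Kitagawa, Letrouit and M\'erigot \cite{KLM}, which is related to \cite{CEK,DM}.

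To find $T_*$, we reduce uniqueness to the monotonicity of a scalar Volterra operator; other reductions for factorized couplings appear in \cite{GM}. We decide this monotonicity with a quadratic storage function and a Riccati inequality, a standard device in control theory \cite{Willems}. We then turn any failure of monotonicity into two equilibria.

Subsection~\ref{sec:OT} fixes the transport notation, and Section~\ref{sec:model} states the problem. Section~\ref{sec:existence} contains the assumptions, the estimates on the coupling and the proof of global existence. Section~\ref{sec:uniqueness} treats uniqueness, and Section~\ref{sec:gauss} computes the threshold for Gaussian rates.

\subsection{Optimal Transport and the Wasserstein Distance}\label{sec:OT}

We identify functions on $\T^d=\R^d/\mathbb Z^d$ with periodic functions, and we put
\[
c(x,y)=d_{\T^d}(x,y)^2,\qquad \cD=\operatorname{diam}\T^d=\sqrt d/2 .
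\]
Let $\cP$ be the set of probability measures on $\T^d$, and let $\cP_+$ consist of those with support equal to $\T^d$. A measure and its density are denoted by the same symbol. The Wasserstein distances satisfy $W_1\le W_2\le(\cD W_1)^{1/2}\le\cD$, and both metrize weak convergence, for which $\cP$ is compact.

We use Kantorovich duality in the following form \cite[Chapter~1]{San}. For $m,\mu\in\cP$,
\[
W_2^2(m,\mu)=\max\Big\{\int\varphi\,dm+\int\psi\,d\mu:\ \varphi,\psi\in C(\T^d),\ \varphi(x)+\psi(y)\le c(x,y)\Big\}.
\]
The maximum is attained by a pair with $\varphi=\psi^c$, $\psi=\varphi^c$ and $\int\varphi\,dx=0$, where $\psi^c(x)=\min_y\{c(x,y)-\psi(y)\}$. We call such a maximizer an \emph{optimal pair}. Since $0\le c\le\cD^2$ and $c$ is $2\cD$-Lipschitz in each variable,
\begin{equation}\label{eq:lip}
\Lip\varphi,\ \Lip\psi\le2\cD,\qquad \|\varphi\|_\infty\le\osc\varphi\le\cD^2 .
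\end{equation}
Using the same pair as a competitor for $(m',\mu)$ gives
\begin{equation}\label{eq:subgrad}
W_2^2(m',\mu)\ge W_2^2(m,\mu)+\int\varphi\,d(m'-m),\qquad m'\in\cP .
\end{equation}

Every optimal plan is supported in the set where $\varphi(x)+\psi(y)=c(x,y)$. Take $(x,y)$ in this set, with lifts to $\R^d$ such that $c(x,y)=|x-y|^2$. Then $x$ minimizes $|\cdot-y|^2-\varphi$. Hence
\begin{equation}\label{eq:contact}
D\varphi(x)=2(x-y)\qquad\text{if $\varphi$ is differentiable at $x$.}
\end{equation}
The map $\cT(x)=x-\frac12D\varphi(x)$ therefore satisfies $\varphi(x)+\psi(\cT x)=c(x,\cT x)$ almost everywhere, and $\cT_\#m=\mu$ when $m$ is absolutely continuous.

\section{Mean-Field Game Model}\label{sec:model}

In this section, we recall the system of \cite{AAHKB} and specify the notion of solution.

Let $\cX=C([0,T];\cP)$, with the distance $\sup_tW_1(\rho(t),\rho'(t))$. Let $\cX_+$ be the set of $\rho\in\cX$ such that $\rho(t)\in\cP_+$ for all $t>0$. The distributions of the defenders, the attackers and the HVUs are $m$, $\mu$ and $\nu$. We abbreviate the attrition rates $d^{att}$ and $d^{HVU}$ of \cite{AAHKB} to $A$ and $B$. For $r:[0,T]\to[0,\cD]$, set
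\[
E_r(t)=\exp\Big(-\int_0^tA(r(s))\,ds\Big),\qquad \cA[r](t)=-A'(r(t))\,E_r(t).
\]
Put $r_m(t)=W_2(m(t),\mu(t))$ and $b(t)=B\big(W_2(\nu(t),\mu(t))\big)$. Then $E_{r_m}$ is the survival probability of the attackers, and the coupling is
\begin{equation}\label{eq:F}
F[m](t,x)=(1-\alpha)\,b(t)\,\cA[r_m](t)\,\varphi_{m(t)\to\mu(t)}(x).
\end{equation}
Here $\varphi_{m\to\mu}$ is the first component of an optimal pair, which is unique for $m\in\cP_+$ by Lemma~\ref{lem:potential}. It represents the first variation of $W_2^2(\cdot,\mu)$. That variation is written as $2\varphi$ in \cite{AAHKB}; a positive constant factor can be absorbed in $B$.

\begin{problem}\label{prob}
Given $T,\eps,\alpha>0$, the flows $\mu,\nu$, the initial distribution $m_0$ and the terminal coupling $G$, find $(w,m)$ such that
\begin{equation}\label{eq:MFG}
\begin{cases}
-w_t-\eps\Delta w+\dfrac{|Dw|^2}{4\alpha}=F[m]&\text{in }(0,T)\times\T^d,\\[6pt]
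m_t-\eps\Delta m-\dfrac1{2\alpha}\dv(m\,Dw)=0&\text{in }(0,T)\times\T^d,\\[6pt]
w(T,\cdot)=G(\cdot,m(T)),\quad m(0)=m_0 .
\end{cases}
\end{equation}
\end{problem}

\begin{definition}\label{def:classical}
A classical solution consists of $w\in C([0,T]\times\T^d)$ and of $m\in\cX$ with a positive continuous density on $(0,T]\times\T^d$, such that $w,m\in C^{1,2}((0,T)\times\T^d)$ and \eqref{eq:MFG} holds.
\end{definition}

Throughout, $\beta=1/(4\alpha\eps)$. We write $S_t=e^{\eps t\Delta}$ for the heat semigroup on $\T^d$ and $p_t$ for its kernel. Thus $p_t$ is the projection to $\T^d$ of the centered Gaussian with covariance $2\eps tI$.

\section{Global Existence of a Classical Solution}\label{sec:existence}

This section proves existence for an arbitrary horizon. We first state the assumptions and study the coupling. We then solve the system with a frozen coupling and apply Schauder's theorem to the resulting map.

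\subsection{Assumptions}

The following three assumptions are in force for the rest of the paper.

\begin{hyp}\label{ass:rates}
The rates $A\in C^1([0,\cD])$ and $B\in C([0,\cD])$ are nonnegative.
\end{hyp}

\begin{hyp}\label{ass:data}
We have $m_0\in\cP$ and $\mu,\nu\in\cX$.
\end{hyp}

\begin{hyp}\label{ass:G}
The map $\eta\mapsto G(\cdot,\eta)$ is bounded and continuous from $\cP_+$ to $C(\T^d)$.
\end{hyp}

\begin{example}
These assumptions follow from those of \cite{AAHKB}. They also admit the empirical distributions $\mu(t)=\frac1N\sum_i\delta_{x_i(t)}$ of finitely many continuous trajectories. By Lemma~\ref{lem:potential} below, they admit the terminal coupling $G(x,\eta)=G_0(x)+\varphi_{\eta\to\nu(T)}(x)$ with $G_0$ continuous, which comes from a terminal Wasserstein cost. Both objects appear in the modeling part of \cite{AAHKB}, but neither is covered by the existence theorem there.
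\end{example}

We will use the constants $\underline A=\min A$, $M=|1-\alpha|\,\|B\|_\infty$ and
\begin{equation}\label{eq:K}
K=\beta\Big(\cD^2M\|A'\|_\infty\int_0^Te^{-\underline At}\,dt+\sup_{\eta\in\cP_+}\osc G(\cdot,\eta)\Big).
\end{equation}
They do not depend on $m_0$, $\mu$ or $\nu$. If $\underline A>0$, then $K$ stays bounded as $T\to\infty$.

\subsection{Regularity of \texorpdfstring{$F$}{F}}

We begin with a standard fact; compare \cite[Section~7.2]{San}.

\begin{lemma}\label{lem:potential}
For $m\in\cP_+$ and $\mu\in\cP$ there is exactly one optimal pair. The map $(m,\mu)\mapsto\varphi_{m\to\mu}$ is continuous from $\cP_+\times\cP$ to $C(\T^d)$.
\end{lemma}

\begin{proof}
Fix an optimal plan. Its support is compact and projects onto $\operatorname{supp}m=\T^d$. For each $x$, choose $y$ with $(x,y)$ in this support. By \eqref{eq:contact}, the potentials of two optimal pairs have the same gradient wherever both are differentiable. They are Lipschitz and have zero mean, so they coincide.

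Suppose that $(m_n,\mu_n)\to(m,\mu)$. By \eqref{eq:lip}, the corresponding optimal pairs are relatively compact for uniform convergence. Since $W_2$ and the $c$-transform are continuous, every limit point is an optimal pair for $(m,\mu)$. Uniqueness gives convergence of the whole sequence.
\end{proof}

\begin{lemma}\label{lem:F}
Let $\rho\in\cX_+$. Then $F[\rho]$ is continuous on $(0,T]\times\T^d$, and on $[0,T]\times\T^d$ if $\rho(0)\in\cP_+$. It is Lipschitz in $x$, uniformly in $t$, and
\[
\|F[\rho](t,\cdot)\|_\infty\le\osc F[\rho](t,\cdot)\le\cD^2M\|A'\|_\infty e^{-\underline At}.
\]
Moreover, $(\rho,\mu,\nu)\mapsto F[\rho]$ is continuous from $\cX_+\times\cX\times\cX$ to $L^1(0,T;C(\T^d))$.
\end{lemma}

\begin{proof}
The scalar factor in \eqref{eq:F} belongs to $C([0,T])$ and depends continuously on $(\rho,\mu,\nu)$. Its absolute value is at most $M\|A'\|_\infty e^{-\underline At}$. The claims now follow from \eqref{eq:lip}, Lemma~\ref{lem:potential} and dominated convergence in $t$.
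\end{proof}

These two lemmas suffice for existence. For H\"older regularity in time and for short-time uniqueness, we need a quantitative estimate. Its proof follows the method of \cite{KLM}. What matters here is that the constant stays bounded as the heat kernel concentrates.

\begin{proposition}\label{prop:variance}
Let $(\varphi_i,\psi_i)$ be an optimal pair for $(m_i,\mu_i)$, $i=1,2$, where $m_1$ is absolutely continuous. Let $\cT(x)=x-\frac12D\varphi_1(x)$, and set
\[
f=\varphi_1-\varphi_2,\qquad g(x)=c(x,\cT x)-\varphi_2(x)-\psi_2(\cT x)\ge0 .
\]
Then
\begin{equation}\label{eq:gap}
\int g\,dm_1\le\int f\,d(m_1-m_2)+\int(\psi_1-\psi_2)\,d(\mu_1-\mu_2).
\end{equation}
Furthermore, if $p=p_t(\cdot-x_0)$ for some $t>0$ and $x_0\in\T^d$, or if $p\equiv1$, then
\begin{equation}\label{eq:variance}
\Var_p(f)\le4d\int g\,p\,dx .
\end{equation}
\end{proposition}

\begin{proof}
Almost everywhere, $g=f+(\psi_1-\psi_2)\circ\cT$. Hence
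\[
\int g\,dm_1=\int f\,dm_1+\int(\psi_1-\psi_2)\,d\mu_1 .
\]
Optimality of the second pair gives $\int f\,dm_2+\int(\psi_1-\psi_2)\,d\mu_2\le0$, and \eqref{eq:gap} follows.

To prove \eqref{eq:variance}, we use the following observation. Suppose that $\Var_p(f)\le C\int gp$, and let $p'$ be another probability density. Since $\Var_p(f)=\min_{k\in\R}\int(f-k)^2p$ and $g\ge0$, the same inequality holds for $p'$ with the constant $C\sup(p'/p)/\inf(p'/p)$.

Assume first that $\tau:=2\eps t\le\cD^2$. Let $\mathsf n$ be the Gaussian measure on $\R^d$ with mean $x_0$ and covariance $\tau I$. Put $\kappa=1/(2\cD^2)=2/d$. For $s\in[0,1]$, define
\[
\phi_s(x)=\min_{y\in\R^d}\big\{|x-y|^2-(1-s)\psi_1(y)-s\psi_2(y)\big\},\qquad
\Lambda(s)=\log\int e^{\kappa\phi_s}\,d\mathsf n .
\]
Then $\phi_0=\varphi_1$ and $\phi_1=\varphi_2$. Since $\kappa\le1/(2\tau)$, the function $\kappa\phi_s(x)-|x-x_0|^2/(2\tau)$ is a minimum of functions that are concave in $(s,x)$. Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. Therefore $\Lambda$ is concave.

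Let $\tilde{\mathsf n}$ be the probability measure proportional to $e^{\kappa\varphi_1}\mathsf n$. The choice $y=\cT x$ shows that $\phi_s\le\varphi_1+s(g-f)$ almost everywhere. Consequently, for $0<s\le1$,
\[
\log\int e^{-\kappa f}d\tilde{\mathsf n}=\Lambda(1)-\Lambda(0)\le\frac{\Lambda(s)-\Lambda(0)}s\le\frac1s\log\int e^{s\kappa(g-f)}d\tilde{\mathsf n}.
\]
Let $s\to0$ and set $Z=\kappa(f-\int f\,d\tilde{\mathsf n})$. We obtain $\log\int e^{-Z}d\tilde{\mathsf n}\le\kappa\int g\,d\tilde{\mathsf n}$. By \eqref{eq:lip} we have $|Z|\le1$, so $e^{-Z}\ge1-Z+Z^2/3$. Also, $\log(1+v/3)\ge v/4$ for $v\in[0,1]$. It follows that
\[
\Var_{\tilde{\mathsf n}}(f)\le\frac4\kappa\int g\,d\tilde{\mathsf n}=2d\int g\,d\tilde{\mathsf n}.
\]
Since $\kappa\osc\varphi_1\le\frac12$, the observation gives this inequality for $\mathsf n$ with the constant $2\sqrt e\,d$. The functions $f$ and $g$ are periodic, so it holds for $p$ with the same constant.

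Now let $\tau\ge\cD^2=d/4$. The kernel $p_t$ is the product of the $d$ factors
\[
1+2\sum_{k\ge1}e^{-2\pi^2k^2\tau}\cos(2\pi kx_j),
\]
and each of them differs from $1$ by at most $1/(60d)$. Thus $0.98\le p_t\le1.02$. We compare with the case $\tau=\cD^2$ and use $2\sqrt e\,(1.02/0.98)^2<4$. This proves \eqref{eq:variance} for the remaining kernels and for $p\equiv1$.
\end{proof}

\subsection{The Main Result}

We prove three auxiliary lemmas before the theorem. Let $X$ be the canonical process on $C([0,T];\T^d)$. Let $R_x$ be the law of the diffusion with generator $\eps\Delta$ started at $x$. The first lemma is classical. We give the argument because our coefficient need not be H\"older continuous in time.

\begin{lemma}\label{lem:linear}
Let $q$ be bounded and continuous on $(0,T)\times\T^d$ and Lipschitz in $x$, uniformly in $t$. Let $v_0\ne0$ be a finite nonnegative measure. Then $v_t=\eps\Delta v-qv$ has exactly one nonnegative solution $v\in C^{1,2}((0,T)\times\T^d)$ such that $v(t)\to v_0$ weakly as $t\to0$. It is positive and continuous on $(0,T]\times\T^d$, and
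\begin{equation}\label{eq:FK}
\int\phi\,v(t)\,dx=\iint\phi(X_t)\,e^{-\int_0^tq(s,X_s)ds}\,dR_x\,dv_0(x),\qquad\phi\in C(\T^d).
\end{equation}
If $v_0\in C(\T^d)$, then $v\in C([0,T]\times\T^d)$ and
\begin{equation}\label{eq:FK2}
v(t,x)=\int v_0(X_t)\,e^{-\int_0^tq(t-s,X_s)ds}\,dR_x .
\end{equation}
If $v_0\in C^\gamma$ with $0<\gamma<1$, then $\sup_t\|v(t)\|_{C^\gamma}<\infty$. If $q$ is continuous on $[0,T]\times\T^d$, then $v$ is $C^{1,2}$ up to $t=T$, and also up to $t=0$ when $v_0\in C^2$.
\end{lemma}

\begin{proof}
A solution is bounded in $L^1$ near $t=0$, and so it satisfies Duhamel's formula
\begin{equation}\label{eq:duhamel}
v(t)=S_tv_0-\int_0^tS_{t-s}(qv)(s)\,ds .
\end{equation}
Gr\"onwall's inequality in $L^1$ gives uniqueness. Iteration of \eqref{eq:duhamel} gives a solution of this integral equation as a series whose $n$th term is bounded by $(t\|q\|_\infty)^nS_tv_0/n!$. By the Markov property, expanding the exponential in \eqref{eq:FK} or \eqref{eq:FK2} produces the same series. In particular,
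\[
e^{-t\|q\|_\infty}S_tv_0\le v(t)\le e^{t\|q\|_\infty}S_tv_0 .
\]

For the regularity we use the heat kernel estimates
\[
\|DS_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty,\qquad\|D^2S_t\phi\|_\infty\le Ct^{-1/2}\Lip\phi .
\]
Fix a small $t_0>0$. The function $v$ is bounded for $t\ge t_0$. Restarting \eqref{eq:duhamel} at $t_0$, we find that $v$ is continuous and uniformly Lipschitz in $x$ for $t\ge2t_0$. Hence $qv$ is uniformly Lipschitz in $x$ there. Now restart at $2t_0$. The function $D^2S_{t-s}(qv)(s)$ is continuous for $s<t$ and is bounded by $C(t-s)^{-1/2}$. Thus $D^2v$ is continuous on $(2t_0,T]\times\T^d$. The equation holds in the sense of distributions, so $v_t$ is continuous wherever $q$ is.

If $v_0$ is bounded, the integral in \eqref{eq:duhamel} is $O(t)$ and is uniformly Lipschitz in $x$. This proves the claims for $v_0\in C$ and $v_0\in C^\gamma$. If $v_0\in C^2$, the preceding argument works with $t_0=0$.
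\end{proof}

For $\rho\in\cX_+$, define a continuous function of the path and a family of Gibbs measures by
\begin{equation}\label{eq:gibbs}
V_\rho(X)=\int_0^TF[\rho](t,X_t)\,dt+G(X_T,\rho(T)),\qquad
dP_x^\rho=\frac{e^{-\beta V_\rho}\,dR_x}{\int e^{-\beta V_\rho}\,dR_x}.
\end{equation}
Let $\Psi(\rho)(t)$ be the law of $X_t$ under $\int P^\rho_x\,dm_0(x)$. Lemma~\ref{lem:F} gives $\beta\osc V_\rho\le K$. Hence
\begin{equation}\label{eq:ratio}
e^{-K}R_x\le P_x^\rho\le e^KR_x .
\end{equation}

\begin{lemma}\label{lem:frozen}
Let $\rho\in\cX_+$, and replace $F[m]$ and $G(\cdot,m(T))$ in \eqref{eq:MFG} by $F[\rho]$ and $G(\cdot,\rho(T))$. The resulting system has exactly one classical solution $(w,m)$, and $m=\Psi(\rho)$. Thus classical solutions of Problem~\ref{prob} are in one-to-one correspondence with fixed points of $\Psi$.
\end{lemma}

\begin{proof}
Put $u=e^{-\beta w}$ and $v=m/u$. Since $-Dw/(2\alpha)=2\eps Du/u$, we have
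\begin{align*}
u_t+\eps\Delta u&=\beta u\Big(-w_t-\eps\Delta w+\frac{|Dw|^2}{4\alpha}\Big),\\
m_t-\eps\Delta m-\frac1{2\alpha}\dv(mDw)&=u(v_t-\eps\Delta v)+v(u_t+\eps\Delta u).
\end{align*}
The frozen system is therefore equivalent to
\begin{equation}\label{eq:uv}
\begin{cases}
u_t+\eps\Delta u=\beta F[\rho]\,u,& u(T)=e^{-\beta G(\cdot,\rho(T))},\\
v_t-\eps\Delta v=-\beta F[\rho]\,v,& v(0)=m_0/u(0).
\end{cases}
\end{equation}
We apply Lemma~\ref{lem:linear} first to $u(T-\cdot)$ and then to $v$. This gives existence and uniqueness.

By \eqref{eq:FK2} and the Markov property, $u(t,X_t)$ is the conditional expectation under $R_x$ of
\[
\exp\Big(-\beta\int_t^TF[\rho](s,X_s)\,ds-\beta G(X_T,\rho(T))\Big)
\]
given $(X_s)_{s\le t}$. In particular, $u(0,x)=\int e^{-\beta V_\rho}dR_x$. Formula \eqref{eq:FK}, with $\phi\,u(t)$ in place of $\phi$, now yields
\[
\int\phi\,u(t)v(t)\,dx=\iint\phi(X_t)\,dP_x^\rho\,dm_0(x).
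\]
This says that $m=\Psi(\rho)$.
\end{proof}

Let $\cC$ be the set of $\rho\in\cX$ such that
\begin{equation}\label{eq:C}
\begin{gathered}
\rho(t)\ge e^{-K}(\min p_t)\,dx\qquad(0<t\le T),\\
W_2^2(\rho(t),\rho(s))\le2d\eps e^K|t-s|\qquad(0\le s,t\le T).
\end{gathered}
\end{equation}
We impose no initial condition, so $\cC$ does not depend on $m_0$, $\mu$ or $\nu$.

\begin{lemma}\label{lem:Psi}
The set $\cC$ is a nonempty compact convex subset of $\cX_+$, and $\Psi(\cX_+)\subset\cC$. Moreover, $\Psi(\rho)$ is jointly continuous in $(\rho,m_0,\mu,\nu)\in\cX_+\times\cP\times\cX\times\cX$.
\end{lemma}

\begin{proof}
The constant flow $dx$ belongs to $\cC$. The conditions \eqref{eq:C} are closed, and they are convex because $W_2^2$ is jointly convex. Compactness follows from the Arzel\`a--Ascoli theorem. By \eqref{eq:ratio},
\[
\Psi(\rho)(t)\ge e^{-K}S_tm_0,\qquad\int c(X_t,X_s)\,dP_x^\rho\le2d\eps e^K|t-s| .
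\]
Hence $\Psi(\rho)\in\cC$.

Let $(\rho_n,m_{0,n},\mu_n,\nu_n)\to(\rho,m_0,\mu,\nu)$, and write $V_n$ and $P^n_x$ for the corresponding objects in \eqref{eq:gibbs}. Lemma~\ref{lem:F} and Assumption~\ref{ass:G} show that $V_n\to V_\rho$ uniformly. Fix $t$ and $\phi\in C(\T^d)$. The functions $x\mapsto\int\phi(X_t)\,dP_x^n$ then converge uniformly to the continuous function $x\mapsto\int\phi(X_t)\,dP_x^\rho$. Integrating against $m_{0,n}$, we see that the image flows converge weakly at each time. The convergence is uniform in time by \eqref{eq:C}.
\end{proof}

\begin{theorem}[Global Existence]\label{thm:existence}
Let $d\ge1$ and $T,\eps,\alpha>0$ be arbitrary, and let Assumptions~\ref{ass:rates}--\ref{ass:G} hold. Then Problem~\ref{prob} has a classical solution. Every classical solution has the following properties.
\begin{enumerate}
\item[(a)] With $K$ as in \eqref{eq:K}, we have $e^{-K}S_tm_0\le m(t)\le e^KS_tm_0$ for $0<t\le T$.
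\item[(b)] Suppose that $m_0\in C^\gamma(\T^d)$ is positive, where $0<\gamma<1$, and that $G$ takes values in $C^2(\T^d)$. Then $w\in C^{1,2}([0,T]\times\T^d)$, the density $m$ is continuous up to $t=0$ and $C^{1,2}$ up to $t=T$, and $\sup_t\|m(t)\|_{C^\gamma}<\infty$.
\item[(c)] Let $\theta=1/(2d+4)$. In addition to the hypotheses of {\rm(b)}, suppose that $A'$ and $B$ are Lipschitz, that $\mu$ and $\nu$ are $\frac12$-H\"older in time for $W_2$, and that $G$ takes values in $C^{2+\theta}(\T^d)$. Then $w\in C^{1+\theta/2,\,2+\theta}([0,T]\times\T^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The space $\cX$ is a convex subset of the normed space of continuous paths with values in the dual of the Lipschitz functions, and it carries the induced topology. By Lemma~\ref{lem:Psi} and Schauder's theorem, $\Psi$ has a fixed point in $\cC$. Lemma~\ref{lem:frozen} turns it into a classical solution.

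Every classical solution satisfies $m=\Psi(m)$, so (a) follows from \eqref{eq:ratio}. Under the hypotheses of (b), $F[m]$ is continuous on $[0,T]\times\T^d$. We apply Lemma~\ref{lem:linear} to the two equations in \eqref{eq:uv}, with data $u(T)\in C^2$ and $m_0/u(0)\in C^\gamma$. This proves (b).

For (c), apply Proposition~\ref{prop:variance} to $(m(t),\mu(t))$ and $(m(s),\mu(s))$, with $p\equiv1$. The difference $f$ of the two potentials has zero mean, and $m\ge e^{-K}\min m_0$. Hence \eqref{eq:lip} and \eqref{eq:C} give
\[
\|f\|_{L^2}^2\le C\big(W_1(m(t),m(s))+W_1(\mu(t),\mu(s))\big)\le C|t-s|^{1/2}.
\]
We have $|f|\ge\|f\|_\infty/2$ on a ball of radius $\|f\|_\infty/(8\cD)$, so $\|f\|_\infty^{d+2}\le C\|f\|_{L^2}^2$. Therefore $\|f\|_\infty\le C|t-s|^\theta$. The scalar factor in \eqref{eq:F} is $\frac12$-H\"older. Thus $F[m]$ is $\theta$-H\"older in $t$ and Lipschitz in $x$. The Schauder theory for the Cauchy problem \cite[Chapter~9]{Krylov} gives $u\in C^{1+\theta/2,2+\theta}$. Since $u$ is positive, the same holds for $w$.
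\end{proof}

Part (c) recovers the regularity obtained in \cite{AAHKB}, for every $T$ and with no spatial assumption on $\mu$.

\begin{remark}\label{rem:general}
The existence proof uses \eqref{eq:F} only through Lemma~\ref{lem:F}. After adjusting $K$, it applies to every coupling of the form
\[
F[m](t,x)=\Phi\big(t,x,m,\varphi_{m(t)\to\mu(t)}(x)\big),
\]
where $\Phi$ is bounded and continuous on $[0,T]\times\T^d\times\cX\times[-\cD^2,\cD^2]$ and uniformly Lipschitz in its second and fourth arguments. For instance, $A'(r)$ may be replaced by $A'(r)/(2r)$, the derivative with respect to $r^2$, when this quotient is continuous at $0$. The results below concern the coupling \eqref{eq:F} as it is posed in \cite{AAHKB}.
\end{remark}

\section{Uniqueness of the Classical Solution}\label{sec:uniqueness}

In this section, we assume that $A\in C^2([0,\cD])$. We first compare two solutions through their relative entropy and deduce uniqueness for short horizons. We then characterize the monotonicity of the memory operator $\cA$, which leads to the horizon $T_*$.

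We consider terminal couplings such that, for some $L_G\ge0$ and all $\eta,\eta'\in\cP_+$,
\begin{equation}\label{eq:Gmono}
\int\big(G(\cdot,\eta)-G(\cdot,\eta')\big)\,d(\eta-\eta')\ge-L_G\,W_1(\eta,\eta')\,W_2(\eta,\eta').
\end{equation}
This holds if $\eta\mapsto D_xG(\cdot,\eta)$ is Lipschitz from $(\cP_+,W_2)$ to $L^\infty$. We call $G$ \emph{monotone} if \eqref{eq:Gmono} holds with $L_G=0$. Any $G$ that does not depend on $\eta$ is monotone.

\subsection{Entropy Estimates and Short Horizons}

Let $(w_i,m_i)$, $i=1,2$, be classical solutions with the same data. We write
\[
P_x^i=P_x^{m_i},\qquad r_i=r_{m_i},\qquad a_i=(1-\alpha)\,b\,\cA[r_i],\qquad\varphi_i=\varphi_{m_i(t)\to\mu(t)} .
\]
The symmetrized relative entropy of the two solutions is
\[
J=\int J_x\,dm_0(x),\qquad J_x=\int\log\frac{dP_x^1}{dP_x^2}\,d(P_x^1-P_x^2)\ge0 .
\]
By \eqref{eq:gibbs}, the logarithm equals $-\beta(V_{m_1}-V_{m_2})$ plus a constant that depends only on $x$. Hence
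\begin{equation}\label{eq:LL}
\begin{split}
\frac J\beta={}&-\int_0^T\!\!\int(a_1\varphi_1-a_2\varphi_2)\,d(m_1-m_2)(t)\,dt\\
&-\int\big(G(\cdot,m_1(T))-G(\cdot,m_2(T))\big)\,d(m_1-m_2)(T).
\end{split}
\end{equation}
If $J=0$, then $m_1=m_2$, and Lemma~\ref{lem:frozen} gives $w_1=w_2$.

\begin{lemma}\label{lem:entropy}
Set $\Gamma=4de^{2K}$. For $0<t\le T$ and every $\eta\in\cP$,
\begin{equation}\label{eq:relsmooth}
0\le\int\big(\varphi_{m_1(t)\to\eta}-\varphi_{m_2(t)\to\eta}\big)\,d(m_1-m_2)(t)\le\Gamma J .
\end{equation}
Moreover, $W_2^2(m_1(t),m_2(t))\le\Gamma J$ and $W_1^2(m_1(t),m_2(t))\le\eps t\,\Gamma J$.
\end{lemma}

\begin{proof}
We fix $t$ and omit it from $m_i(t)$. For a given $x$, let $q_i$ be the density of $X_t$ under $P_x^i$, and let $p=p_t(\cdot-x)$. By \eqref{eq:ratio}, $0<q_i\le e^Kp$. We use the elementary inequality
\[
(q_1-q_2)^2\le\max(q_1,q_2)\,(q_1-q_2)\log(q_1/q_2).
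\]
Relative entropy does not increase under the map $X\mapsto X_t$, so $\int(q_1-q_2)^2/p\le e^KJ_x$. For bounded $f$, the Cauchy--Schwarz inequality gives $|\int f(q_1-q_2)|^2\le e^KJ_x\Var_p(f)$. Applying it again with respect to $m_0$, we obtain
\begin{equation}\label{eq:conditional}
\Big|\int f\,d(m_1-m_2)\Big|^2\le e^KJ\int\Var_{p_t(\cdot-x)}(f)\,dm_0(x).
\end{equation}
If $f$ is $1$-Lipschitz, the Gaussian Poincar\'e inequality bounds each variance by $2\eps t$. Since $2e^K\le\Gamma$, this proves the estimate for $W_1$.

Now let $f=\varphi_{m_1\to\eta}-\varphi_{m_2\to\eta}$, and let $I$ be the integral in \eqref{eq:relsmooth}. We apply Proposition~\ref{prop:variance} with $\mu_1=\mu_2=\eta$. Together with Theorem~\ref{thm:existence}(a), it gives
\[
0\le\int\Var_{p_t(\cdot-x)}(f)\,dm_0(x)\le4d\int g\,S_tm_0\,dx\le4de^K\int g\,dm_1\le4de^KI .
\]
By \eqref{eq:conditional}, $I^2\le\Gamma JI$. This proves \eqref{eq:relsmooth}.

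Finally, take $\eta=m_2$. Then $\varphi_{m_2\to\eta}=0$, and \eqref{eq:subgrad} gives $W_2^2(m_1,m_2)\le I$.
\end{proof}

\begin{theorem}[Short Horizon or Weak Coupling]\label{thm:short}
Let Assumptions~\ref{ass:rates}--\ref{ass:G} and \eqref{eq:Gmono} hold, with $A\in C^2$. Set
\[
\Theta=\int_0^Te^{-\underline At}\Big(\|A'\|_\infty+\sqrt d\,\|A''\|_\infty+\sqrt d\,t\,\|A'\|_\infty^2\Big)dt .
\]
Then Problem~\ref{prob} has exactly one classical solution whenever
\begin{equation}\label{eq:small}
4d\,\beta\,e^{2K}\big(M\Theta+L_G\sqrt{\eps T}\big)<1 .
\end{equation}
This condition does not involve $m_0$, $\mu$ or $\nu$, and it holds for all sufficiently small $T$. If $\underline A>0$, $G$ is monotone and $\|B\|_\infty$ is sufficiently small, it holds for all $T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:entropy} and the triangle inequality, $|r_1-r_2|\le\sqrt{\Gamma J}$ on $[0,T]$. Therefore
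\[
|a_1|\le M\|A'\|_\infty e^{-\underline At},\qquad
|a_1-a_2|\le Me^{-\underline At}\big(\|A''\|_\infty+t\|A'\|_\infty^2\big)\sqrt{\Gamma J}.
\]
Since $\Lip\varphi_2\le2\cD=\sqrt d$ and $W_1\le W_2$, we also have $|\int\varphi_2\,d(m_1-m_2)|\le\sqrt{d\,\Gamma J}$. In \eqref{eq:LL}, we write
\[
a_1\varphi_1-a_2\varphi_2=a_1(\varphi_1-\varphi_2)+(a_1-a_2)\varphi_2 .
\]
We estimate the first term by \eqref{eq:relsmooth} and the second by the bounds just stated. By \eqref{eq:Gmono} and Lemma~\ref{lem:entropy}, the terminal term contributes at most $L_G\sqrt{\eps T}\,\Gamma J$. Altogether,
\[
J\le\beta\,\Gamma\big(M\Theta+L_G\sqrt{\eps T}\big)J .
\]
Since $J$ is finite by \eqref{eq:ratio}, condition \eqref{eq:small} forces $J=0$. The last two assertions follow from the formulas for $K$ and $\Theta$.
\end{proof}

\subsection{Monotonicity of the Memory Operator}

Condition \eqref{eq:small} deteriorates as $\alpha\eps\to0$. We now look for a horizon that does not depend on these parameters. For $r\in(0,\cD)$, $b\in B([0,\cD])$ and $k\in\R$, consider the affine function
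\[
\ell_{r,b,k}(p)=b\,r\,A''(r)\,k^2+A'(r)\,(br-2p)\,k-A(r)\,p,\qquad p\ge0 .
\]
Let $\cH(p)=\sup_{r,b,k}\ell_{r,b,k}(p)$. This is a convex function with values in $(-\infty,+\infty]$.

\begin{definition}\label{def:Tstar}
With the convention $1/\infty=0$, the critical horizon of the rates $A$ and $B$ is
\[
T_*=\begin{cases}\displaystyle\int_0^\infty\frac{dp}{\cH(p)}&\text{if $\cH>0$ on $[0,\infty)$},\\[8pt]
+\infty&\text{otherwise}.\end{cases}
\]
\end{definition}

Put $h=-A'$. Call $(r,b,\xi)$ an \emph{admissible triple} if its components are bounded, piecewise continuous functions on $[0,T]$ with values in $(0,\cD)$, $B([0,\cD])$ and $\R$, respectively. For such a triple, define
\[
y(t)=\int_0^th(r)\,\xi\,ds,\qquad
Q(r,b,\xi)=\int_0^Tb\,r\,E_r\,\big(h'(r)\xi^2+h(r)\,\xi\,y\big)\,dt .
\]
For continuous $r$ and $\xi$, the derivative of $\cA$ at $r$ in the direction $\xi$ is $E_r(h'(r)\xi+h(r)y)$. Hence
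\begin{equation}\label{eq:Qderiv}
Q(r,b,\xi)=\int_0^Tb\,r\,\xi\;\frac{d}{ds}\Big|_{s=0}\cA[r+s\xi]\,dt .
\end{equation}

\begin{lemma}\label{lem:riccati}
Let $0<T<\infty$.
\begin{enumerate}
\item[(i)] If $T\le T_*$, then $Q\ge0$ for every admissible triple. Moreover, $h\ge0$ unless $B\equiv0$.
\item[(ii)] If $T>T_*$, there are smooth functions $r:[0,T]\to(0,\cD)$, $\varrho:[0,T]\to[0,\cD]$ and $\xi:[0,T]\to\R$ such that $\xi$ vanishes near $t=0$ and $Q(r,B(\varrho),\xi)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(t)$ be a $C^1$ function. Since $\dot E_r=-A(r)E_r$ and $\dot y=h(r)\xi$, the integrand of $Q$ equals
\begin{equation}\label{eq:storage}
\frac d{dt}\big(pE_ry^2\big)+E_r\,\mathcal R,
\end{equation}
where
\[
\mathcal R=b\,r\,h'(r)\,\xi^2+h(r)(br-2p)\,\xi y+\big(A(r)p-\dot p\big)y^2 .
\]
Wherever $y\ne0$, we have
\begin{equation}\label{eq:remainder}
\mathcal R=-y^2\big(\dot p+\ell_{r,b,\xi/y}(p)\big).
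\end{equation}

(i) If $B\equiv0$ or $h\equiv0$, then $Q=0$ and there is nothing to prove. Otherwise $\cH(0)>0$, as one sees by taking $k$ small and of a suitable sign. Since $T_*>0$, there is then some $p>0$ with $\cH(p)<\infty$. Letting $k\to\infty$ with $b>0$ shows that $h'\ge0$. Letting $r\to0$ shows that $2p\,h(0)k-A(0)p\le\cH(p)$ for all $k$, so $h(0)=0$. Hence $h\ge0$.

It suffices to prove $Q\ge0$ for $T<T_*$. The case $T=T_*$ follows by restricting to $[0,T']$ and letting $T'\uparrow T$. We claim that there is a nonnegative $C^1$ function $p$ on $[0,T]$ with
\[
\dot p+\cH(p)\le0 .
\]
If $\cH(p_0)\le0$ for some $p_0\ge0$, take $p\equiv p_0$. Otherwise $\cH$ is positive, and it is continuous in the interior of the interval $\{\cH<\infty\}$. Since $T<T_*$, this interior contains an interval $[p_0,p_1]$ with $\int_{p_0}^{p_1}dp/\cH=T$. In that case take the solution of $\dot p=-\cH(p)$ with $p(0)=p_1$.

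With this choice, $\mathcal R\ge0$ where $y\ne0$, by \eqref{eq:remainder}. Where $y=0$, we have $\mathcal R=brh'(r)\xi^2\ge0$. Integrating \eqref{eq:storage} and using $y(0)=0$, we get $Q\ge p(T)E_r(T)y(T)^2\ge0$.

(ii) Now $T_*$ is finite, so $\cH>0$ on $[0,\infty)$. In particular $\cH(0)>0$, and hence $h(r_0)\ne0$ for some $r_0\in(0,\cD)$. Put $t_1=(T-T_*)/2$. On $[0,t_1]$, take $r=r_0$, any admissible constant $b$, and $\xi=1/(t_1h(r_0))$. Then $y(t_1)=1$. Let $Q_1$ be the contribution of this interval to $Q$, and choose $\bar p>0$ such that $\bar p\,E_r(t_1)>Q_1$.

Take a dense sequence of parameters $(r,b,k)$, and let $\cH_n$ be the maximum of the first $n$ functions $\ell_{r,b,k}$. Then $\cH_n\uparrow\cH$. By compactness, $\cH_n>0$ on $[0,\bar p]$ for large $n$. By dominated convergence, we can fix such an $n$ with
\[
\int_0^{\bar p}\frac{dp}{\cH_n(p)}<T-t_1,
\]
because $T-t_1>T_*$. The solution of $\dot p=-\cH_n(p)$ with $p(t_1)=\bar p$ is strictly decreasing and reaches $0$ at a time $t_2<T$. Since $\cH_n$ has finitely many affine pieces, there are piecewise constant functions $r,b,k$ on $[t_1,t_2]$ such that $\dot p+\ell_{r,b,k}(p)=0$.

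On $[t_1,t_2]$, let $y$ solve $\dot y=h(r)ky$ with $y(t_1)=1$, and set $\xi=ky$. Then $\mathcal R=0$ there. On $[t_2,T]$, take $\xi=0$ and keep $r$ and $b$ constant. By \eqref{eq:storage},
\[
Q=Q_1-\bar p\,E_r(t_1)<0 .
\]
Finally, write $b=B(\varrho)$ with $\varrho$ piecewise constant. Mollify $r$, $\varrho$ and $\xi$, and cut off $\xi$ near $t=0$. By bounded convergence, $Q$ stays negative if the approximation is fine enough.
\end{proof}

\subsection{The Critical Horizon}

\begin{theorem}[Exact Uniqueness Horizon]\label{thm:horizon}
Let Assumption~\ref{ass:rates} hold with $A\in C^2$, let $0<T<\infty$, and let $T_*$ be as in Definition~\ref{def:Tstar}.
\begin{enumerate}
\item[(i)] Suppose that $T\le T_*$. Then Problem~\ref{prob} has exactly one classical solution for all $\eps>0$ and $\alpha\in(0,1)$, all data satisfying Assumption~\ref{ass:data}, and all monotone $G$ satisfying Assumption~\ref{ass:G}.
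\item[(ii)] Suppose that $T>T_*$ and $d\ge2$. Then there are $\eps>0$, $\alpha\in(0,1)$, smooth positive densities $m_0(x)$, $\mu(t,x)$, $\nu(t,x)$ and a smooth terminal cost $G=G(x)$ for which Problem~\ref{prob} has at least two classical solutions.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
We first show that, for all continuous $r_1,r_2:[0,T]\to[0,\cD]$,
\begin{equation}\label{eq:Amono}
\int_0^Tb\,\big(\cA[r_1]-\cA[r_2]\big)(r_1^2-r_2^2)\,dt\ge0 .
\end{equation}
By continuity, we may assume that both functions take values in $(0,\cD)$. Set $r^{(s)}=(sr_1^2+(1-s)r_2^2)^{1/2}$ and $\xi^{(s)}=\partial_sr^{(s)}$, so that $r_1^2-r_2^2=2r^{(s)}\xi^{(s)}$. By \eqref{eq:Qderiv}, the integral in \eqref{eq:Amono} equals $2\int_0^1Q(r^{(s)},b,\xi^{(s)})\,ds$. This is nonnegative by Lemma~\ref{lem:riccati}(i).

Now consider two solutions. The same lemma gives $a_1,a_2\ge0$. By \eqref{eq:subgrad},
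\[
\int\varphi_2\,d(m_1-m_2)\le r_1^2-r_2^2\le\int\varphi_1\,d(m_1-m_2).
\]
Since $G$ is monotone, \eqref{eq:LL} and \eqref{eq:Amono} yield
\[
\frac J\beta\le-\int_0^T(a_1-a_2)(r_1^2-r_2^2)\,dt\le0 .
\]
Thus the two solutions coincide. Existence is given by Theorem~\ref{thm:existence}.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
We arrange that the defenders essentially choose between two straight paths, each of which is the better one when the population follows it. Let $r,\varrho,\xi$ be given by Lemma~\ref{lem:riccati}(ii), and put $b=B(\varrho)$.

\smallskip
\emph{Step 1: the two paths.} Consider the orthonormal vectors
\[
e=\frac{(1,\dots,1)}{\sqrt d},\qquad e'=\frac{(1,-1,0,\dots,0)}{\sqrt2}.
\]
This is the only place where we use $d\ge2$. For small $\kappa>0$, define
\begin{gather*}
r_\pm=r\pm\kappa^2\xi,\qquad x_\pm(t)=\pm\kappa t\,e',\qquad z=z_1e-z_2e',\\
z_2=\frac{\kappa\,r\,\xi}t,\qquad z_1=\big(r^2+\kappa^4\xi^2-z_2^2-\kappa^2t^2\big)^{1/2}.
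\end{gather*}
These functions are smooth, because $\xi$ vanishes near $0$ and $\min r>0$. We have
\[
|x_\pm-z|^2=z_1^2+(z_2\pm\kappa t)^2=r_\pm^2 .
\]
As $\kappa\to0$, the vectors $z-x_\pm$ converge uniformly to $re$. Since $\max r<\cD$, the curve $re$ stays in a compact subset of the open cube $(-\frac12,\frac12)^d$. Hence $d_{\T^d}(x_\pm,z)=r_\pm$ for small $\kappa$, and $x_\pm(T)$ lie in that cube. By \eqref{eq:Qderiv},
\begin{equation}\label{eq:violation}
\int_0^Tb\,\big(\cA[r_+]-\cA[r_-]\big)(r_+^2-r_-^2)\,dt=8\kappa^4Q(r,b,\xi)+o(\kappa^4)<0
\end{equation}
for small $\kappa$. We fix such a $\kappa$. For the moment we use the singular data
\begin{equation}\label{eq:singular}
m_0=\delta_0,\qquad\mu(t)=\delta_{z(t)},\qquad\nu(t)=\delta_{z(t)+\varrho(t)e}.
\end{equation}
They satisfy $W_2(\nu(t),\mu(t))=\varrho(t)$, so $b$ is the function that appears in \eqref{eq:F}.

\smallskip
\emph{Step 2: two neighborhoods.} For $\eta\in\cP_+$, the only plan between $\eta$ and $\delta_z$ has support $\T^d\times\{z\}$. Thus $\varphi_{\eta\to\delta_z}=c(\cdot,z)$ up to a constant. Apart from a term that does not depend on the path, the running part of $V_\rho$ is therefore $(1-\alpha)U_\rho$, where
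\[
U_\rho(X)=\int_0^Tb(t)\,\cA[r_\rho](t)\,c(X_t,z(t))\,dt .
\]
This formula makes sense for all $\rho\in\cX$ and does not involve $\eps$ or $\alpha$. The functions $U_\rho$ are uniformly bounded, and they are uniformly Lipschitz for the uniform distance $d_\infty$ between paths.

The function $Y(\rho)=U_\rho(x_+)-U_\rho(x_-)$ is continuous on $\cX$, and \eqref{eq:violation} says that $Y(\delta_{x_+})<Y(\delta_{x_-})$. We can thus find $Y_0\in\R$, $\omega>0$, and closed balls $\cO_\pm\subset\cX$ of some radius $\zeta>0$ around the flows $\delta_{x_\pm}$, such that
\begin{equation}\label{eq:balls}
Y\le Y_0-\omega\ \text{ on }\cO_+,\qquad Y\ge Y_0+\omega\ \text{ on }\cO_- .
\end{equation}
These balls are convex and disjoint. Fix $N>0$ with $\cD e^{-N\omega}\le\zeta/4$. Define $\pi_\pm>0$ by $\pi_++\pi_-=1$ and $\pi_+/\pi_-=e^{NY_0}$.

Let $R^*$ be the measure on paths that gives mass $\pi_\pm$ to $x_\pm$. Consider the probability measure proportional to $e^{-NU_\rho}R^*$. The ratio of its masses at $x_+$ and $x_-$ is $e^{N(Y_0-Y(\rho))}$. By \eqref{eq:balls},
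\begin{equation}\label{eq:limitbound}
\frac{\int d_\infty(X,x_\pm)\,e^{-NU_\rho}\,dR^*}{\int e^{-NU_\rho}\,dR^*}\le\cD e^{-N\omega}\le\frac\zeta4\qquad\text{for }\rho\in\cO_\pm .
\end{equation}

\smallskip
\emph{Step 3: the choice of $\eps$, $\alpha$ and $G$.} For $\eps>0$, let $\alpha=1/(1+4N\eps)$, so that $(1-\alpha)\beta=N$. Define the smooth functions
\[
\chi_\eps=\pi_+\,p_T(\cdot-x_+(T))+\pi_-\,p_T(\cdot-x_-(T)),\qquad G=-\frac1\beta\log\frac{\chi_\eps}{p_T}.
\]
Then $R^\eps:=e^{-\beta G(X_T)}R_0$ is a probability measure. Under it, $X_T$ has density $\chi_\eps$, and given $X_T$ the path is a Brownian bridge on $\T^d$ from $0$ to $X_T$.

We claim that $R^\eps\to R^*$ weakly as $\eps\to0$. First, $\chi_\eps\to\pi_+\delta_{x_+(T)}+\pi_-\delta_{x_-(T)}$. Next, the bridge from $0$ to $x\in(-\frac12,\frac12)^d$ is a mixture of projected Euclidean bridges from $0$ to $x+j$, $j\in\mathbb Z^d$. The weights are proportional to $e^{-|x+j|^2/(4\eps T)}$, so the weight of $j=0$ tends to $1$, locally uniformly in the open cube. The corresponding Euclidean bridge is $tx/T$ plus $\sqrt{2\eps}$ times a standard Brownian bridge. This proves the claim.

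For $\rho\in\cX_+$, the measure $P_0^\rho$ is proportional to $e^{-NU_\rho}R^\eps$. The integrands in \eqref{eq:limitbound} are bounded and Lipschitz uniformly in $\rho$, and the denominator is bounded away from zero. Hence the quotient computed with $R^\eps$ converges to the one computed with $R^*$, uniformly in $\rho$. We fix $\eps$ so small that
\begin{equation}\label{eq:invariant}
\sup_tW_1\big(\Psi(\rho)(t),\delta_{x_\pm(t)}\big)\le\int d_\infty(X,x_\pm)\,dP_0^\rho\le\frac\zeta2\qquad\text{for }\rho\in\cO_\pm\cap\cX_+ .
\end{equation}
This also fixes $\alpha$, $G$, $K$ and $\cC$. The sets $\cO_\pm\cap\cX_+$ are nonempty, since they contain $(1-s)\delta_{x_\pm}+s\,dx$ for small $s>0$. By \eqref{eq:invariant} and Lemma~\ref{lem:Psi}, the compact convex sets $\cO_\pm\cap\cC$ are nonempty as well.

\smallskip
\emph{Step 4: smoothing the data.} For $s>0$, replace \eqref{eq:singular} by
\[
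m_0=p_s,\qquad\mu(t)=p_s(\cdot-z(t)),\qquad\nu(t)=p_s(\cdot-z(t)-\varrho(t)e).
\]
These densities are smooth and positive. Let $\Psi_s$ be the corresponding map. By the joint continuity in Lemma~\ref{lem:Psi}, $\Psi_s\to\Psi$ uniformly on the compact set $\cC$ as $s\to0$. For small $s$, estimate \eqref{eq:invariant} then shows that $\Psi_s$ maps each of the sets $\cO_\pm\cap\cC$ into itself. Schauder's theorem gives a fixed point in each of them. The two sets are disjoint, so Lemma~\ref{lem:frozen} yields two distinct classical solutions.
\end{proof}

\begin{remark}
The horizon $T_*$ concerns uniqueness for all data and parameters at once. A particular problem can have a unique solution for $T>T_*$, for example under \eqref{eq:small}. We do not know whether $T_*$ is optimal when $d=1$.
\end{remark}

\section{Explicit Threshold for Gaussian Attrition Rates}\label{sec:gauss}

In this section, we apply Theorem~\ref{thm:horizon} to the family of rates used in the simulations of \cite{AAHKB}, namely
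\begin{equation}\label{eq:gauss}
A(r)=\lambda_Ae^{-r^2/\sigma_A},\qquad B(r)=\lambda_He^{-r^2/\sigma_H},
\end{equation}
with positive parameters. The threshold depends on the two ranges $\sigma_A,\sigma_H$, but not on the strengths $\lambda_A,\lambda_H$.

\begin{corollary}\label{cor:gauss}
For the rates \eqref{eq:gauss}, set
\[
\sigma_c=2\cD^2\cosh\frac{\cD^2}{2\sigma_H}=\frac d2\cosh\frac d{8\sigma_H}.
\]
Then $T_*=0$ if $\sigma_A\le d/2$, $0<T_*<\infty$ if $d/2<\sigma_A<\sigma_c$, and $T_*=\infty$ if $\sigma_A\ge\sigma_c$. In particular, for $d\ge2$, uniqueness holds for every $T$ and all the data and parameters of Theorem~\ref{thm:horizon}{\rm(i)} if and only if $\sigma_A\ge\sigma_c$.
\end{corollary}

\begin{proof}
We have $A'=-2rA/\sigma_A$ and $A''=-2(\sigma_A-2r^2)A/\sigma_A^2$. If $\sigma_A<2\cD^2=d/2$, then $A''>0$ somewhere in $(0,\cD)$. Hence $\cH\equiv\infty$ and $T_*=0$.

If $\sigma_A\ge2\cD^2$, maximizing in $k$ gives
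\begin{align*}
\sup_k\ell_{r,b,k}(p)&=A(r)\Big(\frac{r(br-2p)^2}{2b(\sigma_A-2r^2)}-p\Big)\\
&=A(r)\,\frac{b^2r^3+4p^2r-2\sigma_Abp}{2b(\sigma_A-2r^2)},
\end{align*}
where $b$ ranges over $[\lambda_He^{-\cD^2/\sigma_H},\lambda_H]$. When $\sigma_A=2\cD^2$, choose $b$ with $b\cD\ne2p$ and let $r\to\cD$. This again gives $\cH\equiv\infty$.

Let $\sigma_A>2\cD^2$. Then $\cH$ is finite and continuous, and it grows quadratically. So $T_*>0$, and $T_*=\infty$ exactly when $\cH(p)\le0$ for some $p$. The numerator of the last fraction is increasing in $r$. Therefore $\cH(p)\le0$ if and only if $p>0$ and
\[
\sigma_A\ge\frac{b\cD^3}{2p}+\frac{2p\cD}b=2\cD^2\cosh\Big(\log\frac{b\cD}{2p}\Big)
\]
for every admissible $b$. As $b$ varies, the logarithm covers an interval of length $\cD^2/\sigma_H$, which $p$ translates freely. The maximum of the right-hand side is smallest when this interval is centered at $0$, and then it equals $\sigma_c$. The last assertion follows from Theorem~\ref{thm:horizon}.
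\end{proof}

\end{document}
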